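# A SHORT CONSISTENCY PROOF FOR THE GENERALIZED MAXIMUM PSEUDO-LIKELIHOOD ESTIMATOR

Claude

*Autonomous unpublished manuscript*

In this paper we give a short proof of the consistency theorem of Barsky and Gandolfi for an ergodic binary Markov random field whose colors are flipped independently with unknown probability $\varepsilon_0<\frac12$. As in their theorem, we assume that a polynomial relation is given whose equation for the noise level, in the absence of noise, has $0$ as a simple root and has no negative root. The pattern frequencies are handled by the ergodic theorem and a zero–one law, the noise by a product of two $2\times2$ matrices, and the convergence of the estimated interaction by one chain of inequalities. The same proof covers nonhomogeneous relations and roots of odd multiplicity.

*AMS subject classifications.* Primary 62M40; secondary 62F12.

*Key words and phrases.* Pseudo-likelihood, strong consistency, noisy Markov random fields, Hellinger distance.

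## 1. Introduction

A common model for a degraded black and white picture is a Markov random field seen through independent errors. We are concerned with recovering the parameters of both the field and the errors from one large picture. This section describes the problem, earlier work and our argument informally. Precise definitions follow in Section 2.

An *image* assigns a color $\pm1$ to each *pixel* of $\mathbb Z^d$. It is drawn from a stationary ergodic Markov random field with parameter $\theta_0\in\mathbb R^s$, and each color is then reversed with probability $\varepsilon_0<\frac12$. One sees the result in a growing box and looks for estimators that converge almost surely to $\varepsilon_0$ and $\theta_0$.

Without noise, $\theta_0$ can be estimated by maximizing the pseudo-likelihood of Besag (1975), and the consistency of this method is well understood [see Geman and Graffigne (1987) and Comets (1992)]. With noise, one can use maximum likelihood [Comets and Gidas (1992)] or, for special models, the method of moments [Frigessi and Piccioni (1990)]. Barsky and Gandolfi (1995) proposed a procedure in two stages. One first undoes a trial amount $\varepsilon$ of noise in the observed frequencies of local patterns, and takes the least $\varepsilon$ for which the result satisfies a polynomial identity of the noiseless model. The frequencies corrected in this way then serve as exponents in the pseudo-likelihood. Their main theorem says that both stages are consistent, provided that the equation for $\varepsilon$ in the noiseless model has a simple root at $0$ and no negative root.

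The original proof is the only one we know of. It establishes the convergence of a random matrix of transition frequencies between hidden and observed patterns, derives a multiplication rule for a two-parameter family of matrices from binomial sums, and approximates the equation for $\varepsilon$ on complex rectangles. It then proves locally uniform convergence of the log pseudo-likelihood and locates the maximum through first and second derivatives.

Our proof needs none of these computations. The limit of each observed frequency is constant by a zero–one law, so it equals its mean. The noise acts on each pixel separately, so the algebra concerns only $2\times2$ matrices. For the second stage, we compare the pseudo-likelihood with the largest value it could take if its conditional probabilities were unconstrained. The shortfall tends to $0$ at $\theta_0$, and hence also at the maximizer. This forces the fitted conditional probabilities to converge, and the parameter is a linear function of their log odds.

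The ingredients have precedents. We keep from Barsky and Gandolfi (1995) the order of the steps, the affine change of the noise variable and the detection of a root by a change of sign. Lemma 1 is a case of the classical fact that the product of an ergodic process and an i.i.d. process is ergodic. Lemma 2 is the semigroup property of the noise operator [see O'Donnell (2014), Chapter 2]. The shortfall appears, written as a relative entropy, in the work of Csiszár and Talata (2006) on model selection, and bounding a Hellinger distance by a likelihood ratio is a standard route to consistency [see van de Geer (1993)]. For independent samples, Nguyen (2017) and Wu, Sanghavi and Dimakis (2019) also study pseudo-likelihood through the fitted conditional probabilities. Our contribution is the shorter proof obtained by combining these ideas. We do not address whether every model admits a suitable polynomial.

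A reader who knows the model can glance at (2.1)–(2.3) and go on to Section 3, which contains the whole proof. Section 4 gives an example.

## 2. Definitions and the main result

Let $X_S=\{-1,1\}^S$ for $S\subseteq\mathbb Z^d$, let $X=X_{\mathbb Z^d}$, and write $x_S$ for the restriction of $x$ to $S$. Fix any increasing sequence of rectangular boxes $\Lambda_n$ with union $\mathbb Z^d$.

*The original image.* Let $\mathscr C$ be a translation invariant family of finite subsets of $\mathbb Z^d$, the *cliques*, finitely many of which contain the origin $\mathbf 0$. Let $\bar N$ be the union of the cliques containing $\mathbf 0$, and let $N=\bar N\setminus\{\mathbf 0\}$. A *pattern* is an element $\eta\in X_{\bar N}$. We write it as $\sigma\vee\xi$, where $\sigma=\pm1$ is the color at $\mathbf 0$ and $\xi\in X_N$.

An *interaction* is a translation invariant function $\phi:\bigcup_{C\in\mathscr C}X_C\to\mathbb R$. Its energy in a finite set $S$ is
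$$U_S^\phi(x)=\sum_{C\in\mathscr C:\,C\cap S\ne\emptyset}\phi(x_C).$$
A *Markov random field* for $\phi$ is a probability measure on $X$ under which, for every finite $S$, the conditional law of $x_S$ given the other colors is proportional to $\exp(-U_S^\phi)$. This includes all mixtures of weak limits of finite volume fields, and there may be several fields for one interaction.

*The parameters.* We use the parametrization of Barsky and Gandolfi (1995). Let $\mathscr N$ be the linear space of interactions for which $U_{\mathbf 0}^\phi(\sigma\vee\xi)$ never depends on $\sigma$. Choose a basis $\phi_1,\dots,\phi_s$ of a complement of $\mathscr N$, and identify $\theta\in\mathbb R^s$ with $\sum_j\theta(j)\phi_j$. Let $v(\xi)\in\mathbb R^s$ have coordinates $U_{\mathbf 0}^{\phi_j}(+1\vee\xi)-U_{\mathbf 0}^{\phi_j}(-1\vee\xi)$. The conditional probability of the color $\sigma$ at the origin is then
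$$\pi_\theta(\sigma\mid\xi)=\frac1{1+e^{\sigma\,\theta\cdot v(\xi)}}.\tag{2.1}$$
A vector $\theta$ orthogonal to every $v(\xi)$ represents an interaction lying both in $\mathscr N$ and in the complement, so it is zero. Thus
$$\text{the vectors }v(\xi),\ \xi\in X_N,\text{ span }\mathbb R^s.\tag{2.2}$$

The original image $x$ has law $\mu$, a translation invariant ergodic Markov random field for $\theta_0$. [Ergodicity is also a standing assumption of Barsky and Gandolfi (1995).] Let $M$ be the row vector with entries $M(\eta)=\mu(x_{\bar N}=\eta)$. Taking $S=\bar N$ and $S=\{\mathbf 0\}$ in the definition of a field gives
$$M(\eta)>0\quad\text{and}\quad\frac{M(\sigma\vee\xi)}{M(+1\vee\xi)+M(-1\vee\xi)}=\pi_{\theta_0}(\sigma\mid\xi).\tag{2.3}$$

*The noise and the observable image.* Let $\nu$ be the law of independent signs $z_i$, $i\in\mathbb Z^d$, each equal to $-1$ with probability $\varepsilon_0$. The pair $(x,z)$ has law $P=\mu\times\nu$, and the observable image is $y_i=x_iz_i$. For $\varepsilon\in\mathbb R$, put
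$$B_\varepsilon=\begin{pmatrix}1-\varepsilon&\varepsilon\\ \varepsilon&1-\varepsilon\end{pmatrix},\qquad A_\varepsilon(\eta,\eta')=\prod_{i\in\bar N}B_\varepsilon(\eta_i,\eta_i'),$$
where the rows and columns of $B_\varepsilon$ are indexed by $+1,-1$. The matrix $A_\varepsilon$ is a tensor power of $B_\varepsilon$, so it is invertible for $\varepsilon\ne\frac12$. Conditioning on $x_{\bar N}$ shows that the law of $y_{\bar N}$ is $MA_{\varepsilon_0}$.

*Definition of the estimators.* Extend $y_{\Lambda_n}$ periodically to $\mathbb Z^d$. Let $M_n(\eta)$ be the proportion of $i\in\Lambda_n$ for which this extension shows the pattern $\eta$ on $i+\bar N$. Given a real polynomial $Q$ in variables indexed by the patterns, and given $\gamma>0$, let $\hat\varepsilon_n$ be the smallest root in $[-\gamma,1]\setminus\{\frac12\}$ of
$$Q(M_nA_\varepsilon^{-1})=0.$$
Set $\hat M_n=M_nA_{\hat\varepsilon_n}^{-1}$, and let $\hat\theta_n$ be the maximizer over $\mathbb R^s$ of
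$$\mathrm{GMPL}_n(\theta)=\prod_{\sigma,\xi}\pi_\theta(\sigma\mid\xi)^{\hat M_n(\sigma\vee\xi)}.$$
That these definitions make sense for large $n$ is part of the theorem.

**CONSISTENCY THEOREM.** *Let $\mu$ be a translation invariant ergodic Markov random field for $\theta_0\in\mathbb R^s$, and let $\varepsilon_0\in[0,\frac12)$. Let $Q$ be a real polynomial such that the rational function*
$$h(\varepsilon)=Q(MA_\varepsilon^{-1})\tag{2.4}$$
*has a root of odd multiplicity at $0$ and no root in $(-\infty,0)$. Then for every $\gamma>0$, with $P$-probability $1$:*

(i) *The root $\hat\varepsilon_n$ exists for all large $n$, and $\hat\varepsilon_n\to\varepsilon_0$.*

(ii) *The function $\mathrm{GMPL}_n$ has a unique maximizer $\hat\theta_n\in\mathbb R^s$ for all large $n$, and $\hat\theta_n\to\theta_0$.*

Barsky and Gandolfi (1995) assume in addition that $Q$ is homogeneous, that the root at $0$ is simple, and that the hypothesis holds throughout a set $\Theta$ containing $\theta_0$. Their theorem is therefore contained in the one above. Since an interaction depends linearly on $\theta$, part (ii) also gives the pointwise convergence of interactions in their statement.

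## 3. Consistency

We prove three short lemmas and then the theorem. Besides Kolmogorov's zero–one law, we use the pointwise ergodic theorem, as the original proof does. The form we need is the following [Tempel'man's theorem; see Krengel (1985), Chapter 6]: if $\mathbb Z^d$ acts on a probability space by measure-preserving maps $T_i$, and $G$ is bounded and measurable, then $|\Lambda_n|^{-1}\sum_{i\in\Lambda_n}G\circ T_i$ converges almost surely.

**LEMMA 1.** *With $P$-probability $1$, $M_n\to MA_{\varepsilon_0}$.*

PROOF. Fix $\eta$. Let $F_n(x,z)$ be the proportion of $i\in\Lambda_n$ for which $y$ itself shows $\eta$ on $i+\bar N$, and let $F=\limsup F_n$. A boundary layer of fixed width is a vanishing fraction of $\Lambda_n$, so $M_n(\eta)-F_n\to0$ and $F$ is translation invariant.

Changing finitely many $z_i$ does not change $F$. By the zero–one law, for each $x$ the function $F(x,\cdot)$ is $\nu$-almost surely equal to $\int F(x,z)\,\nu(dz)$. This integral is a translation invariant function of $x$, and $\mu$ is ergodic. Hence $F$ is $P$-almost surely constant. By the ergodic theorem $F_n\to F$ almost surely, so by bounded convergence the constant is the common mean $(MA_{\varepsilon_0})(\eta)$ of the $F_n$. □

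The rest of the argument is deterministic.

**LEMMA 2.** *For $\varepsilon<\frac12$,*
$$Q(MA_{\varepsilon_0}A_\varepsilon^{-1})=h\Big(\frac{\varepsilon-\varepsilon_0}{1-2\varepsilon_0}\Big).\tag{3.1}$$

PROOF. Let $u=(\varepsilon-\varepsilon_0)/(1-2\varepsilon_0)$, so that $u<\frac12$ and $u(1-\varepsilon_0)+(1-u)\varepsilon_0=\varepsilon$. Then $B_uB_{\varepsilon_0}=B_\varepsilon$. Taking tensor powers gives $A_uA_{\varepsilon_0}=A_\varepsilon$, that is, $A_{\varepsilon_0}A_\varepsilon^{-1}=A_u^{-1}$. □

The last lemma shows that any approximation of $M$ can be used in the exponents of the pseudo-likelihood.

**LEMMA 3.** *Let $p_n$ be real vectors converging to $M$. For all large $n$, the function*
$$L_n(\theta)=\sum_{\sigma,\xi}p_n(\sigma\vee\xi)\log\pi_\theta(\sigma\mid\xi)$$
*has a unique maximizer $\theta_n\in\mathbb R^s$, and $\theta_n\to\theta_0$.*

PROOF. By (2.3) we may assume that all entries of $p_n$ are positive. The function $\log(1+e^t)$ is strictly convex and exceeds $\max(t,0)$. By (2.1) and (2.2), $-L_n$ is therefore strictly convex and is at least $(\min p_n)\sum_\xi|\theta\cdot v(\xi)|$, which tends to infinity with $|\theta|$. So $\theta_n$ exists and is unique.

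Write $p_n(\sigma\vee\xi)=w_n(\xi)\,q_n(\sigma\mid\xi)$, where $w_n(\xi)=p_n(+1\vee\xi)+p_n(-1\vee\xi)$. By (2.3), each $w_n(\xi)$ has a positive limit and $q_n\to\pi_{\theta_0}$. For positive probability vectors $q$ and $r$, the inequality $\log t\ge1-1/t$ at $t=\sqrt{q/r}$ gives
$$\sum q\log\frac qr\ \ge\ 2\sum\big(q-\sqrt{qr}\big)=\sum\big(\sqrt q-\sqrt r\big)^2.$$
Apply this for each $\xi$, and then use $L_n(\theta_n)\ge L_n(\theta_0)$:
$$\sum_{\sigma,\xi}w_n\big(\sqrt{q_n}-\sqrt{\pi_{\theta_n}}\big)^2\ \le\ \sum_{\sigma,\xi}p_n\log\frac{q_n}{\pi_{\theta_n}}\ \le\ \sum_{\sigma,\xi}p_n\log\frac{q_n}{\pi_{\theta_0}}\ \longrightarrow\ 0.\tag{3.2}$$
Hence $\pi_{\theta_n}\to\pi_{\theta_0}$. By (2.1), $\theta\cdot v(\xi)=\log[\pi_\theta(-1\mid\xi)/\pi_\theta(+1\mid\xi)]$. So $\theta_n\cdot v(\xi)\to\theta_0\cdot v(\xi)$ for every $\xi$, and (2.2) gives $\theta_n\to\theta_0$. □

PROOF OF THE CONSISTENCY THEOREM. Fix an outcome for which the convergence in Lemma 1 holds. Let $f_n(\varepsilon)=Q(M_nA_\varepsilon^{-1})$, and let $f(\varepsilon)$ be the function in (3.1). Since $Q(pA_\varepsilon^{-1})$ is jointly continuous in $p$ and $\varepsilon<\frac12$, we have $f_n\to f$ uniformly on compact subsets of $(-\infty,\frac12)$.

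By Lemma 2 and the hypothesis on $h$, every sufficiently small positive $\delta<\min(\gamma,\frac12-\varepsilon_0)$ satisfies
$$f\ne0\ \text{ on }[-\gamma,\varepsilon_0-\delta]\qquad\text{and}\qquad f(\varepsilon_0-\delta)\,f(\varepsilon_0+\delta)<0.$$
Both properties pass to $f_n$ for large $n$. By the intermediate value theorem, the roots of $f_n$ in $[-\gamma,\varepsilon_0+\delta]$ then form a nonempty compact subset of $(\varepsilon_0-\delta,\varepsilon_0+\delta)$. Its least element is $\hat\varepsilon_n$. As $\delta$ can be arbitrarily small, this proves (i).

It follows that $\hat M_n=M_nA_{\hat\varepsilon_n}^{-1}\to MA_{\varepsilon_0}A_{\varepsilon_0}^{-1}=M$. Lemma 3 with $p_n=\hat M_n$ proves (ii). □

For nonhomogeneous polynomials, Barsky and Gandolfi (1995) state a separate corollary whose hypothesis involves the unknown noise level. It too is contained in the theorem.

**COROLLARY.** *The theorem remains true if the hypothesis on $h$ is replaced by the assumption that the only root of $Q(MA_{\varepsilon_0}A_\varepsilon^{-1})$ in $(-\infty,\varepsilon_0]$ is a simple root at $\varepsilon_0$.*

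PROOF. By (3.1), this says that the only root of $h$ in $(-\infty,0]$ is a simple root at $0$. □

## 4. Example in one dimension

By Lemma 2, a polynomial need only be tested on the noiseless model, whether or not it is homogeneous. For instance, only the case $\varepsilon_0=0$ of the long formula (4.17) of Barsky and Gandolfi (1995) is required. We illustrate the point with a nonhomogeneous polynomial that is easy to test by hand.

Let $x$ be the stationary Markov chain on $\{+1,-1\}$ with transition matrix $\begin{pmatrix}1-a&a\\ b&1-b\end{pmatrix}$, where $a,b\in(0,1)$ and $\lambda=1-a-b\ne0$. This is an ergodic nearest-neighbor field with $\bar N=\{-1,0,1\}$. Its mean is $m=(b-a)/(a+b)$, and its covariance at distance $j$ is $(1-m^2)\lambda^j$. For a vector $p$ indexed by the patterns, define
$$c_0=\sum_\eta p(\eta)\eta_0,\qquad c_1=\sum_\eta p(\eta)\eta_0\eta_1-c_0^2,\qquad c_2=\sum_\eta p(\eta)\eta_{-1}\eta_1-c_0^2,$$
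and let $Q(p)=c_1^2-(1-c_0^2)c_2$.

The matrix $B_\varepsilon$ fixes $(1,1)$ and multiplies $(1,-1)$ by $1-2\varepsilon$. With $t=1/(1-2\varepsilon)$, replacing $p$ by $pA_\varepsilon^{-1}$ therefore multiplies $c_0$ by $t$, and $c_1$ and $c_2$ by $t^2$. Consequently,
$$h(\varepsilon)=t^4(1-m^2)^2\lambda^2-(1-t^2m^2)\,t^2(1-m^2)\lambda^2=\lambda^2(1-m^2)\,t^2(t^2-1).$$
This has a simple root at $\varepsilon=0$. It is negative for $\varepsilon<0$, where $0<t<1$. So the theorem applies, to symmetric and asymmetric chains alike.

Solving the empirical equation gives, almost surely for large $n$,
$$\hat\varepsilon_n=\tfrac12\Big(1-\sqrt{c_0^2+c_1^2/c_2}\Big),$$
where $c_0,c_1,c_2$ are evaluated at $M_n$. If $c_0$ is replaced by $0$ throughout, this becomes, up to boundary terms, the moment estimator for symmetric chains that Barsky and Gandolfi [(1995), equation (4.20)] take from Frigessi and Piccioni (1990).
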